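\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}

\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\xb}{\bar{x}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\dist}[1]{\operatorname{dist}(#1)}
\newcommand{\dual}[1]{\langle #1 \rangle}
\newcommand{\TngCone}[2]{\mathcal{T}_{#1}(#2)}
\newcommand{\NorCone}[2]{\mathcal{N}_{#1}(#2)}

\title{A Short Proof of Linear Convergence and Penalty Boundedness for Multiplier Methods in Banach Spaces}
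\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small\textbf{Abstract.}
Kanzow and Steck showed that, under a primal-dual error bound, an augmented Lagrangian method for variational problems in Banach spaces converges Q-linearly for large penalty parameters, and that these parameters stay bounded. We derive both assertions from a single estimate, which shows that the errors interlace with the quantities monitored by the penalty update. The argument gives the best possible threshold for the penalty parameter, and it extends to nonunique multipliers. We also include a direct proof that the second-order sufficient condition and the strict Robinson condition imply the error bound.
\par\addvspace{\baselineskip}}

{\small\textbf{Keywords.}
Variational problem, augmented Lagrangian method, error bound, rate of convergence, bounded penalty parameters.
\par\addvspace{\baselineskip}}

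{\small\textbf{AMS subject classifications.}
49K, 49M, 65K, 90C.
\par\addvspace{\baselineskip}}

\section{Introduction}\label{Sec:Intro}

Let $X$ be a real Banach space, $H$ a real Hilbert space, and $K\subseteq H$ a nonempty closed convex set. We study the variational problem
\begin{equation}\label{Eq:VI}
    \text{Find }x\in M:=g^{-1}(K)\text{ with}\quad\dual{F(x),v}\ge 0
    \quad\forall v\in\TngCone{M}{x},
\end{equation}
where $F:X\to X^*$ is of class $C^1$, $g:X\to H$ is of class $C^2$, and $\TngCone{M}{x}$ is the Bouligand tangent cone. Neither monotonicity of $F$ nor convexity of $M$ is required.

The augmented Lagrangian method (ALM) originates in \cite{Hestenes1969,Powell1969}; we consider a version with safeguarded multipliers in the spirit of \cite{Andreani2007}. For nonlinear programs, its local behavior is analyzed in \cite{Birgin2012,Fernandez2012}. For \eqref{Eq:VI}, the main theorem of Kanzow and Steck \cite[Thm.~6.4]{Kanzow2018} concerns iterates which converge to a KKT point admitting an error bound. It states that (a) any prescribed Q-linear rate $q$ is achieved if the penalty parameters are large enough, and that (b) the penalty parameters remain bounded. Related analyses are given in \cite{Steck2018}, in \cite{Kanzow2019} for cone-reducible constraints, and in \cite{DeMarchi2023} for composite problems.

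The proof in \cite{Kanzow2018}, which is the simplest one known to us, involves three sequences: the error $e_k$, the KKT residual $\sigma_k$, and the quantity $V_k$ which governs the penalty update. It first establishes a recursion for $\sigma_k$ and bounds $\sigma_{k+1}/\sigma_k$. A two-sided error bound then transfers the rate to $e_k$. Finally, a separate estimate for $V_{k+1}/V_k$ is combined with the one for $\sigma_{k+1}/\sigma_k$ to obtain (b) by contradiction.

Our purpose is to replace all these steps by one. Instead of comparing a sequence with itself, we compare $V_{k+1}$ with $e_k$. If $c$ is the constant of the error bound, this gives
\begin{equation}\label{Eq:Chain}
    e_{k+1}\;\le\; cV_{k+1}\;\le\; q\,e_k\;\le\; q\,cV_k .
\end{equation}
The outer inequalities come from the error bound, and the middle one from the triangle inequality. Assertion (a) is read off from the first and third terms, and (b) from the second and fourth. Since no rate has to be transferred between sequences, no constant is lost: every threshold above $c+c/q$ for the penalty parameter works, and this value cannot be lowered.

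The individual ingredients are known. The inequality $\sigma_k\le V_k$ and the splitting of the multiplier step at the solution both occur in \cite{Kanzow2018}. Absorbing the new error into the left-hand side is also the usual way to treat proximal methods under strong subregularity, see \cite{Aragon2007}. The simplification consists in the chain \eqref{Eq:Chain}.

Section~\ref{Sec:Prelims} collects the definitions. Section~\ref{Sec:ErrorBounds} proves the sufficient condition for the error bound from \cite{Kanzow2018} without appeal to perturbation theory. The main theorem has the error bound as a hypothesis, so it does not depend on that section. The algorithm is stated in Section~\ref{Sec:Method}, the main theorem is proved in Section~\ref{Sec:LocalConv}, and Section~\ref{Sec:Final} contains some closing comments.

\textbf{Notation:} We write $\dual{\cdot,\cdot}$ for the pairing of $X^*$ and $X$, $(\cdot,\cdot)$ for the scalar product of $H$, and $\|\cdot\|$ for all norms. The relation $a_k=o(b_k)$ means that $\|a_k\|\le t_kb_k$ for large $k$ and some null sequence $\{t_k\}$; in particular, $b_k=0$ is allowed. The symbol $O$ is used likewise, with $\{t_k\}$ bounded.

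\section{Preliminaries}\label{Sec:Prelims}

The normal cone to $K$ at $s\in K$ is $\NorCone{K}{s}:=\{\lambda\in H:(\lambda,y-s)\le 0~\forall y\in K\}$, and it is empty for $s\notin K$. We need two textbook facts on the projection $P_K$ onto $K$, see \cite{Bauschke2011}: the mappings $P_K$ and $I-P_K$ are nonexpansive, and
\begin{equation}\label{Eq:Proj}
    \lambda\in\NorCone{K}{s}\iff s=P_K(s+\lambda).
\end{equation}
The Lagrange function and the residual of \eqref{Eq:VI} are
\begin{equation*}
    \Lag(x,\lambda):=F(x)+g'(x)^*\lambda,\qquad
    \sigma(x,\lambda):=\|\Lag(x,\lambda)\|+\|g(x)-P_K(g(x)+\lambda)\|.
\end{equation*}
Both are locally Lipschitz continuous because $F$, $g$ and $g'$ are of class $C^1$.

\begin{dfn}\label{Dfn:KKT}
    A pair $(\xb,\lb)$ is a \emph{KKT point} if $\Lag(\xb,\lb)=0$ and $\lb\in\NorCone{K}{g(\xb)}$, that is, if $\sigma(\xb,\lb)=0$. The set of all multipliers belonging to $\xb$ is denoted by $\mathcal{M}(\xb)$. A KKT point \emph{admits the error bound} with constant $c>0$ if
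    \begin{equation}\label{Eq:EB}
        \|x-\xb\|+\|\lambda-\lb\|\le c\,\sigma(x,\lambda)
    \end{equation}
    whenever $\|x-\xb\|$ and $\sigma(x,\lambda)$ are small enough.
\end{dfn}

\section{A Sufficient Condition for the Error Bound}\label{Sec:ErrorBounds}

Fix a KKT point $(\xb,\lb)$ and abbreviate
\begin{equation*}
    A:=g'(\xb),\qquad Q:=D_x\Lag(\xb,\lb),\qquad
    D:=\{y\in K-g(\xb):(\lb,y)=0\}.
\end{equation*}
In this notation, the two conditions used in \cite{Kanzow2018} read as follows.

\begin{dfn}
    The \emph{strict Robinson condition (SRC)} requires that $0\in\operatorname{int}(AX-D)$. The \emph{second-order sufficient condition (SOSC)} requires that, for some $\eta,\kappa>0$,
    \begin{equation*}
        \dual{Qd,d}\ge\kappa\|d\|^2\quad\text{whenever}\quad
        Ad\in\TngCone{K}{g(\xb)}\text{ and }\dual{F(\xb),d}\le\eta\|d\|.
    \end{equation*}
\end{dfn}

\noindent
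We use the open mapping theorem of Robinson and Ursescu \cite{Robinson1976,Ursescu1975}: if $\Psi:X\rightrightarrows H$ has a closed convex graph, $0\in\Psi(0)$, and $0\in\operatorname{int}\Psi(X)$, then $\Psi$ maps the unit ball onto a neighborhood of $0$. Under SRC, it applies to $\Psi(v):=Av-D$. By scaling, there is then a $\delta>0$ such that each $h\in H$ has a representation
\begin{equation}\label{Eq:Open}
    h=t(Av-y)\quad\text{with}\quad t=\|h\|/\delta,\quad \|v\|\le 1,\quad y\in D.
\end{equation}

The next result is \cite[Thm.~3.2]{Kanzow2018}. There it is deduced from a characterization of error bounds and from \cite[Prop.~4.47 and Thm.~5.9]{Bonnans2000}. The proof below condenses the classical reasoning behind those stability results into two applications of \eqref{Eq:Open}.

\begin{thm}\label{Thm:ErrorBound}
    If SOSC and SRC hold, then $(\xb,\lb)$ admits the error bound, and $\mathcal{M}(\xb)=\{\lb\}$.
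\end{thm}
\begin{proof}
    The second claim is the case $x=\xb$, $\sigma(x,\lambda)=0$ of \eqref{Eq:EB}. Suppose that the first one fails. Then there is a sequence of pairs $(x,\lambda)$, whose index we suppress, such that $x\to\xb$, $\sigma(x,\lambda)\to 0$, and $\sigma(x,\lambda)=o(e)$, where $e:=\|x-\xb\|+\|\lambda-\lb\|>0$. Put
    \begin{equation*}
        s:=P_K(g(x)+\lambda),\quad u:=x-\xb,\quad z:=s-g(\xb),\quad
        \mu:=\lambda-\lb+g(x)-s.
    \end{equation*}
    Since $\|g(x)-s\|\le\sigma(x,\lambda)$, we have $z\to 0$ and $e=\|u\|+\|\mu\|+o(e)$. Linearizing $g(x)$ and $\Lag(x,\lambda)=\Lag(x,\lb)+g'(x)^*(\lambda-\lb)$ at $\xb$ gives
    \begin{equation}\label{Eq:Lin}
        z-Au=o(e),\qquad Qu+A^*\mu=o(e).
    \end{equation}
    Moreover, $\lb+\mu\in\NorCone{K}{s}$ by \eqref{Eq:Proj} and $\lb\in\NorCone{K}{g(\xb)}$, so that
    \begin{equation}\label{Eq:Mono}
        (\mu,y-z)\le(\lb,z)\le 0\quad\text{for all }y\in D.
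    \end{equation}
    The choice $y=0$ shows that $0\le-(\lb,z)\le(\mu,z)$.

    We first apply \eqref{Eq:Open} to $h=-\mu$ and take the scalar product with $\mu$. By \eqref{Eq:Mono} and \eqref{Eq:Lin},
    \begin{equation*}
        \delta\|\mu\|=(\mu,y)-\dual{A^*\mu,v}\le(\mu,z)+\|A^*\mu\|\le\|Q\|\,\|u\|+o(e).
    \end{equation*}
    Hence $e=O(\|u\|)$.

    Next, we apply \eqref{Eq:Open} to $h=z-Au$ and, with the new $t,v,y$, set $d:=u+tv$. Then $d=u+o(e)$, so $e=O(\|d\|)$. The vector $Ad=z+ty$ lies in $\TngCone{K}{g(\xb)}$, since this is a convex cone containing $K-g(\xb)$. Furthermore,
    \begin{equation*}
        \dual{F(\xb),d}=-(\lb,Ad)=-(\lb,z)\le(\mu,z)=o(\|d\|).
    \end{equation*}
    Thus SOSC eventually applies to $d$. Together with \eqref{Eq:Lin} and $(\mu,z)\ge 0$, it yields
    \begin{equation*}
        \kappa\|d\|^2\le\dual{Qd,d}=\dual{Qu,u}+o(e^2)=-(\mu,z)+o(e^2)\le o(e^2).
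    \end{equation*}
    This contradicts $0<e=O(\|d\|)$.
\end{proof}

\section{The Augmented Lagrangian Method}\label{Sec:Method}

For $\rho>0$, the augmented Lagrangian of \eqref{Eq:VI} is
\begin{equation*}
    \Lag_\rho(x,w):=F(x)+\rho\,g'(x)^*\bigl[g(x)+w/\rho-P_K(g(x)+w/\rho)\bigr].
\end{equation*}
The following method is \cite[Alg.~4.1]{Kanzow2018}. We omit the stopping test because only infinite sequences are of interest.

\begin{alg}[Augmented Lagrangian method]\label{Alg:ALM}\leavevmode
\begin{itemize}[font=\normalfont,leftmargin=3em]
    \item[(S.0)] Fix a starting pair $(x^0,\lambda^0)$, a bounded set $B\subseteq H$, and parameters $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$. Put $k:=0$.
    \item[(S.1)] Select $w^k\in B$ and a tolerance $\varepsilon_{k+1}\ge 0$. Find $x^{k+1}$ with $\|\Lag_{\rho_k}(x^{k+1},w^k)\|\le\varepsilon_{k+1}$.
    \item[(S.2)] With $s^{k+1}:=P_K(g(x^{k+1})+w^k/\rho_k)$, compute
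    \begin{align*}
        \lambda^{k+1}&:=w^k+\rho_k\bigl(g(x^{k+1})-s^{k+1}\bigr),\\
        V_{k+1}&:=\|\Lag_{\rho_k}(x^{k+1},w^k)\|+\|g(x^{k+1})-s^{k+1}\|.
    \end{align*}
    \item[(S.3)] Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.
    \item[(S.4)] Increase $k$ by one and return to \textnormal{(S.1)}.
\end{itemize}
\end{alg}

\noindent
We write $\sigma_k:=\sigma(x^k,\lambda^k)$. The following observation is taken from the proofs in \cite[Section~6]{Kanzow2018}.

\begin{lem}\label{Lem:SigmaV}
    For all $k\ge 1$, we have $\lambda^k\in\NorCone{K}{s^k}$ and $\sigma_k\le V_k$.
\end{lem}
\begin{proof}
    By (S.2), $s^k=P_K(s^k+\lambda^k/\rho_{k-1})$, so \eqref{Eq:Proj} gives $\lambda^k\in\NorCone{K}{s^k}$. Hence the nonexpansive mapping $y\mapsto y-P_K(y+\lambda^k)$ vanishes at $s^k$, and its norm at $g(x^k)$ is at most $\|g(x^k)-s^k\|$. It remains to note that $\Lag(x^k,\lambda^k)=\Lag_{\rho_{k-1}}(x^k,w^{k-1})$.
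\end{proof}

\section{Local Convergence}\label{Sec:LocalConv}

\subsection{The Main Theorem}

We work under the hypotheses of \cite[Thm.~6.4]{Kanzow2018} and put $e_k:=\|x^k-\xb\|+\|\lambda^k-\lb\|$.

\begin{asm}\label{Asm:Local}
    The iterates $(x^k,\lambda^k)$ converge strongly to a KKT point $(\xb,\lb)$ which admits the error bound \eqref{Eq:EB} with constant $c$. In addition, $\varepsilon_{k+1}=o(\sigma_k)$, and $w^k=\lambda^k$ for large $k$.
\end{asm}

\begin{thm}\label{Thm:Main}
    Under Assumption~\ref{Asm:Local}, let $q\in(0,1)$ and $\rb>c+c/q$. Then
    \begin{equation*}
        e_{k+1}\le cV_{k+1}\le q\,e_k\le q\,cV_k
    \end{equation*}
    for every sufficiently large $k$ with $\rho_k\ge\rb$. Consequently:
    \begin{enumerate}[label=\textnormal{(\alph*)}]
        \item If $\rho_k\ge\rb$ for large $k$, then $(x^k,\lambda^k)\to(\xb,\lb)$ Q-linearly with rate $q$.
        \item The sequence $\{\rho_k\}$ is bounded.
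    \end{enumerate}
\end{thm}
\begin{proof}
    As $\sigma$ is locally Lipschitz continuous, $\sigma_k=O(e_k)$, so $\sigma_k\to 0$ and $\varepsilon_{k+1}=o(e_k)$. By \eqref{Eq:EB} and Lemma~\ref{Lem:SigmaV}, $e_k\le cV_k$ for large $k$. This gives the two outer inequalities. If also $\rho_k\ge\rb$, then (S.2) and the triangle inequality yield
    \begin{equation}\label{Eq:Key}
        V_{k+1}\le\varepsilon_{k+1}+\frac{\|\lambda^{k+1}-\lb\|+\|w^k-\lb\|}{\rho_k}
        \le o(e_k)+\frac{cV_{k+1}+e_k}{\rb}.
    \end{equation}
    Thus $(\rb-c)V_{k+1}\le(1+o(1))e_k$, and the middle inequality follows from $\rb-c>c/q$.

    The first and third terms of the chain give (a). For (b), take $q=\tau$. The second and fourth terms show that, from some index $k_0$ on, step (S.3) increases $\rho_k$ only if $\rho_k<\rb$. Hence $\rho_k\le\max\{\rho_{k_0},\gamma\rb\}$ for all $k$.
\end{proof}

\noindent
This proves \cite[Thm.~6.4]{Kanzow2018} in full. Note that $w^k=\lambda^k$ was used only through $\|w^k-\lb\|\le e_k$. The theorem therefore also covers the choice $w^k:=P_B(\lambda^k)$ for a closed convex set $B$ containing $\lb$, even if the safeguard never becomes inactive.

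\subsection{Sharpness and Nonunique Multipliers}

We add two complements to Theorem~\ref{Thm:Main}. The first shows that assertion (a) is false in general for any $\rb<c+c/q$.

\begin{exm}\label{Exm:Sharp}
    Let $c>0$, $q\in(0,1)$, and $2c<\rho<c+c/q$. Choose $a\in(0,c)$ so close to $c$ that $r:=a/(\rho-a)$ lies in $(q,1)$, and put $b:=1/(c-a)$. Consider
    \begin{equation*}
        X:=H:=\R,\qquad K:=\{0\},\qquad g(x):=bx,\qquad F(x):=-ab^2x.
    \end{equation*}
    Then $\sigma(x,\lambda)=b|\lambda-abx|+b|x|$, and the KKT point $(0,0)$ admits the error bound
    \begin{equation*}
        |x|+|\lambda|\le(1+ab)|x|+|\lambda-abx|\le(a+1/b)\,\sigma(x,\lambda)=c\,\sigma(x,\lambda).
    \end{equation*}
    Run the algorithm with $\lambda^0=1$, $B=[-1,1]$, $\rho_0=\rho$, $\tau=r$, $w^k=\lambda^k$, and $\varepsilon_{k+1}=0$. A step with $\rho_k=\rho$ gives $\lambda^{k+1}=\lambda^k+\rho bx^{k+1}=abx^{k+1}$. Hence $\lambda^{k+1}=-r\lambda^k$ and $V_{k+1}=|\lambda^{k+1}|/a$, so the penalty parameter is never increased. Assumption~\ref{Asm:Local} holds, but $e_{k+1}=re_k>qe_k$ for all $k\ge 1$.
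\end{exm}

\noindent
The second complement concerns the weaker error bound
\begin{equation}\label{Eq:WeakEB}
    \|x-\xb\|+\dist{\lambda,\mathcal{M}(\xb)}\le c\,\sigma(x,\lambda),
\end{equation}
again for small $\|x-\xb\|$ and $\sigma(x,\lambda)$. This bound is characterized in \cite[Thm.~3.1]{Kanzow2018}, but the convergence analysis there is restricted to unique multipliers. To remove the restriction, we replace the triangle inequality in \eqref{Eq:Key} by a monotonicity argument of the kind used for proximal methods \cite{Pennanen2002,Rockafellar1976}. In finite dimensions, rates for nonunique multipliers are known under second-order conditions \cite{Fernandez2012,Hang2023,Wang2021}. Those works also prove the convergence of the iterates, which is assumed here.

\begin{thm}\label{Thm:Nonunique}
    Let Assumption~\ref{Asm:Local} hold with \eqref{Eq:WeakEB} in place of \eqref{Eq:EB}, and redefine $e_k:=\|x^k-\xb\|+\dist{\lambda^k,\mathcal{M}(\xb)}$. Then there is a $C>0$ such that, for all $q\in(0,1)$ and $\rb>C+c/q$, the chain \eqref{Eq:Chain} holds for every sufficiently large $k$ with $\rho_k\ge\rb$. In particular, $e_{k+1}\le qe_k$ for these $k$, and $\{\rho_k\}$ is bounded.
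\end{thm}
\begin{proof}
    Let $\hat\lambda^k$ be the projection of $\lambda^k$ onto the closed convex set $\mathcal{M}(\xb)$. Since $\hat\lambda^k\to\lb$ and $\sigma(\xb,\hat\lambda^k)=0$, we again have $\sigma_k=O(e_k)$, $\varepsilon_{k+1}=o(e_k)$, and $e_k\le cV_k$ for large $k$.

    Let $k$ be large, drop the index $k+1$ from $x,\lambda,s,V,\varepsilon$, and put $\beta:=g(x)-s=(\lambda-\lambda^k)/\rho_k$. From $\lambda\in\NorCone{K}{s}$ and $\hat\lambda^k\in\NorCone{K}{g(\xb)}$ we get $(\lambda-\hat\lambda^k,s-g(\xb))\ge 0$. A Taylor expansion of $g$ at $x$ therefore gives
    \begin{equation*}
        (\lambda-\hat\lambda^k,\beta)\le(\lambda-\hat\lambda^k,g(x)-g(\xb))
        =\dual{\Lag(x,\lambda)-\Lag(x,\hat\lambda^k),x-\xb}+O(\|x-\xb\|^2).
    \end{equation*}
    Here $\|\Lag(x,\lambda)\|\le V$, $\Lag(x,\hat\lambda^k)=O(\|x-\xb\|)$, and $\|x-\xb\|\le cV$. So the right-hand side is at most $CV^2$ with $C$ independent of $k$, and
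    \begin{equation*}
        \rho_k\|\beta\|^2=(\lambda-\hat\lambda^k,\beta)+(\hat\lambda^k-\lambda^k,\beta)\le CV^2+e_kV.
    \end{equation*}
    On the other hand, $\|\beta\|^2=(V-\|\Lag(x,\lambda)\|)^2\ge V^2-2\varepsilon V$. For $\rho_k\ge\rb$, we conclude that $V\le 2\varepsilon+(CV+e_k)/\rb$, the case $V=0$ being trivial. This is the final bound of \eqref{Eq:Key} with $C$ in place of $c$, and the proof ends like that of Theorem~\ref{Thm:Main}.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

The linear rate and the boundedness of the penalty parameters are two readings of one chain of inequalities. Apart from $\varepsilon_{k+1}=o(e_k)$ and $\|w^k-\lb\|\le e_k$, the proof of Theorem~\ref{Thm:Main} uses only that $V_k$ bounds the error up to a constant and that $V_{k+1}\le\varepsilon_{k+1}+\|\lambda^{k+1}-w^k\|/\rho_k$. It therefore applies to any test quantity with these two properties. By Lemma~\ref{Lem:SigmaV}, one example is the residual $\sigma_k$ itself.

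\end{document}
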